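# Stable Recovery of Algebraic Models with Analysis Nuclear Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which signal models can be stably recovered, through a given measurement operator, by *some* analysis-type decomposable prior. We show that the nuclear norm composed with a linear operator is already universal. For a complex algebraic cone with arbitrary singularities, if any decoder at all is stable to bounded noise, then so is least squares penalized by a suitable prior of this kind, with an explicit dimension-free constant. Over the reals, the same equivalence holds for nonsingular algebraic cones, and every semialgebraic cone of dimension $s$ is stably recovered from $2s$ generic measurements. The prior depends on the measurement operator and may be very large, but the program has no auxiliary variables. The main step shows that a wide class of piecewise rational maps are exact solution maps of nuclear norm minimization.

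## I. Introduction

### A. Problem statement

Consider the measurements
$$y=\Phi x_0+w,\qquad \|w\|\le\varepsilon ,$$
where $\Phi:\mathbb R^N\to\mathbb R^M$ is linear and, without loss of generality, onto. We estimate $x_0$ by
$$x^\star\in\operatorname*{Argmin}_{x\in\mathbb R^N}\ \tfrac12\|y-\Phi x\|^2+\lambda R(x).\tag{1}$$
Unmarked norms are Euclidean (Hermitian) norms or operator norms, $\Phi^+$ is the pseudoinverse, and $\Pi$ is the orthogonal projector on $\ker\Phi$.

Fadili, Peyré, Vaiter, Deledalle and Salmon [1] studied (1) when $R$ is a decomposable norm [2] composed with a linear operator $L^*$. For a given prior, they found conditions on $x_0$ under which the error is $O(\varepsilon)$. We ask the inverse question: *given $\Phi$ and a set of signals, is there such a prior that recovers all of them stably?* One decomposable norm will suffice.

**Definition 1.** An *analysis nuclear prior* is a function $R(x)=\|L^*x\|_*$, where $L^*$ maps $\mathbb R^N$ linearly into a space of real matrices and $\|\cdot\|_*$ is the nuclear norm.

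These priors are closed under sums and positive multiples.

A *model* is a set $X\subset\mathbb R^N$ containing a nonzero vector, with $tX\subset X$ for all real $t$. Its Zariski closure in $\mathbb C^N$ is denoted $X_{\mathbb C}$. For $Z\subset\mathbb C^N$, put
$$\gamma(Z)=\sup_{x\ne x'\in Z}\frac{\|x-x'\|}{\|\Phi(x-x')\|}\in(0,+\infty].$$
A *decoder* is any function of $(y,\varepsilon)$. It is *$C$-stable* on $X$ if its error is at most $C\varepsilon$ for all $x_0\in X$, $\varepsilon>0$ and $\|w\|\le\varepsilon$. Taking $y$ to be the midpoint of $\Phi x$ and $\Phi x'$ shows that necessarily
$$C\ge\gamma(X).\tag{2}$$

### B. Contributions and relation to prior work

We prove that whenever $\gamma(X_{\mathbb C})<\infty$, some analysis nuclear prior gives the error bound $(3\gamma(X_{\mathbb C})+\|\Phi^+\|)(\varepsilon+\lambda)$ on all of $X$. For complex algebraic models this matches the necessary condition (2). For nonsingular real algebraic models, (2) is again the only obstruction, and the prior can be chosen to satisfy the hypotheses of [1] at every signal.

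For closed models, the bound (2) is attained up to a factor 2 by the nonconvex nearest-point decoder; see [3] for the theory of such ideal decoders. The number of generic measurements needed to identify an algebraic model is also known [4], [5]. These results do not provide a convex regularizer. The convex guarantees of [6], [7] require more, namely a Gaussian width bound or a small restricted isometry constant. For rank-one tensors of order $d$ and side $n$, nuclear norms of unfoldings use on the order of $n^{\lceil d/2\rceil}$ Gaussian measurements [8], [9]. Our prior needs $2dn$, at the price of being adapted to $\Phi$ and very large.

The closest results we know belong to inverse parametric optimization. Continuous maps are solution maps of convex programs with unstructured objectives [10], and continuous piecewise affine maps are obtained from linear programs with auxiliary variables [11]. Neither gives a nuclear norm. Convexity alone is not enough for that, since convex semialgebraic sets need not have semidefinite representations [12].

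Several ingredients are borrowed. Realizing rational functions as Schur complements is classical [13]. The change of basis in Lemma 1 is that of the Feynman–Kitaev clock [14], and Clifford matrices are a standard way to linearize the Euclidean norm [15]. Lemma 4 is a metric counterpart of the continuous rational extensions of [16]. Lemma 5 uses products over fibers of a projection, as in [17]. The link between sharp minima and certificates is known [18], and Proposition 1 adapts Butler's theorem on branching eigenvalues [19, Ch. II].

## II. Uniqueness

### A. Main assumptions

Let $T_xX\subset\mathbb R^N$ be the Zariski tangent space, that is, the common kernel of the differentials at $x$ of the real polynomials vanishing on $X$. We use one or the other of the following assumptions.

**Assumption (SEC).** $\gamma(X_{\mathbb C})<\infty$.

**Assumption (IMM).** $X$ is closed, and $\Phi$ is injective on $X$ and on $T_xX$ for every $x\in X\setminus\{0\}$.

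The first allows arbitrary singularities. The second involves only real points.

### B. Prescribing the minimizer

Let $\mathbb S$ be the unit sphere of $\mathbb R^M$.

**Definition 2.** A map $F:\mathbb S\to\mathbb R^N$ is *pinned* if there are finitely many triples $(a_k,b_k,c_k)$ of real polynomials, with $b_k$ valued in $\mathbb R^N$, such that

1. $\|a_kF-b_k\|^2\le c_k$ on $\mathbb S$ for every $k$;
2. for every $y\in\mathbb S$, some $k$ satisfies $a_k(y)\neq0$ and $c_k(y)=0$.

A pinned map is locally bounded, hence bounded. Every polynomial map is pinned.

**Theorem 1.** *Let $F$ be odd and pinned. Set $\Delta(0)=0$ and $\Delta(y)=\Phi^+y+\|y\|\,\Pi F(y/\|y\|)$ for $y\neq0$. There is an analysis nuclear prior such that*
$$R(x)\ge\|\Phi x\|,\quad\text{with equality if and only if }x=\Delta(\Phi x).\tag{3}$$
*For every $y$ and $\lambda>0$, problem (1) then has the unique minimizer*
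$$x^\star=(1-\lambda/\|y\|)_+\,\Delta(y).\tag{4}$$

## III. Stability to noise

### A. Main result

#### 1) General case

**Theorem 2.** *Let $X$ be a model satisfying (SEC). There is an analysis nuclear prior, depending only on $X$ and $\Phi$, for which (1) always has a unique minimizer and*
$$\|x^\star-x_0\|\le\big(3\gamma(X_{\mathbb C})+\|\Phi^+\|\big)(\varepsilon+\lambda)\tag{5}$$
*for all $x_0\in X$, $\|w\|\le\varepsilon$ and $\lambda>0$. Moreover, $x_0$ is the only minimizer of $R$ subject to $\Phi x=\Phi x_0$.*

A constant valid for all $\lambda$ cannot be smaller than $\|\Phi^+\|$: take $x_0=0$ and let $\lambda\to0$.

#### 2) Complex models

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, so that $L^*$ is real-linear.

**Corollary 1.** *Let $X\subset\mathbb C^n$ be a nonzero algebraic cone and let $\Phi$ be complex-linear. The following are equivalent:*

1. *some decoder is stable on $X$;*
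2. *$\gamma(X)<\infty$;*
3. *for some analysis nuclear prior, (1) with $\lambda=\varepsilon$ is stable on $X$.*

*If some decoder is $C$-stable, the prior can be chosen to give $\|x^\star-x_0\|\le(3C+\|\Phi^+\|)(\varepsilon+\lambda)$.*

#### 3) Generic measurements

**Corollary 2.** *Let $X$ be a semialgebraic model of dimension $s$. If $M\ge2s$, or more generally if $M\ge\dim(X-X)_{\mathbb C}$, the conclusions of Theorem 2 hold for almost every $\Phi$.*

Thus $2rdn$ generic measurements suffice for all tensors of order $d$, side $n$ and rank at most $r$. For $n\times n$ matrices of rank at most $r\le n/2$, the count is $4r(n-r)$, which over $\mathbb C$ is needed even for injectivity.

### B. Non-degenerate certificates

The proof of Theorem 2 does not use the sufficient conditions of [1]. Under (IMM), these conditions can be met as well.

Let $U\Sigma V^\top$ be a reduced singular value decomposition of $L^*x_0$. Put $e_0=UV^\top$, $S_0=\{Z:U^\top Z=0,\ ZV=0\}$ and $L^*_{S_0}=P_{S_0}L^*$, where $P_{S_0}$ is the orthogonal projector.

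**Theorem 3.** *Let $X$ be a model satisfying (IMM). There are an analysis nuclear prior and constants $\kappa,C>0$ and $\rho<1$ such that, for all $x_0\in X$,*
$$|\langle e_0,L^*h\rangle|\le\|L_{S_0}^*h\|_*-\kappa\|h\|\qquad\forall h\in\ker\Phi .\tag{6}$$
*Consequently $\Phi$ is injective on $\ker L^*_{S_0}$, and there is $\alpha_{S_0}\in S_0$ with $\|\alpha_{S_0}\|\le\rho$ and $L(e_0+\alpha_{S_0})\in\operatorname{Im}\Phi^*$. Every minimizer of (1) satisfies $\|x^\star-x_0\|\le C(\varepsilon+\lambda)$.*

Inequality (6) is a uniform version of the strong null space property of [1]. Its two consequences are the restricted injectivity and non-saturated source conditions of that paper.

Suppose $X$ is a real algebraic cone, nonsingular away from $0$. Tangent vectors are then limits of secants, so $\gamma(X)<\infty$ implies (IMM). The equivalence of Corollary 1 therefore holds for these real models too.

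The $\ell_1$ and group norms cannot replace the nuclear norm in Theorem 3. For them, restricted injectivity confines $x_0$ to finitely many subspaces of dimension at most $M$. Nor can (IMM) be weakened to $\gamma(X)<\infty$.

**Proposition 1.** *Let $X=\{x\in\mathbb R^3:x_3^5+(x_1^2+x_2^2)x_3^3=x_1^5\}$ and $\Phi x=(x_1,x_2)$. Then $\gamma(X)<\infty$, but no analysis nuclear prior satisfies (6) on $X$ with a fixed $\kappa>0$.*

## IV. Proofs

### A. Proof of Theorem 1

Fix a nonzero linear map $\Psi:\mathbb R^N\to\mathbb R^m$ and the cylinder $\mathcal C=\{x:\|\Psi x\|=1\}$.

**Definition 3.** A function $\mathcal M$ from $\mathcal C$ to the real symmetric matrices is *realizable* if $\mathcal M=D-B^\top K^{-1}B$, where $D,B,K$ are affine in $x$, $D$ and $K$ are symmetric, and $K\succ0$ on $\mathcal C$.

Affine functions are realizable. Positive multiples, sums and direct sums of realizable functions are realizable, the last two by placing the matrices $K$ in diagonal blocks.

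**Preparatory lemmata.** The matrices
$$\Omega_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m-i)},\qquad 1\le i\le m,$$
are symmetric, traceless, anticommuting involutions. Hence $\Omega(y)=\sum_iy_i\Omega_i$ satisfies $\Omega(y)^2=\|y\|^2I$. Its eigenvalues are $\pm\|y\|$, each with multiplicity $2^{m-1}$. By polarization, $\langle\Omega_i\upsilon,\Omega(y)\upsilon\rangle=y_i$ for any unit vector $\upsilon$.

**Lemma 1** (Polynomials on the cylinder). *Let $a$ be a real polynomial, $u\in\mathbb R^n$, $v:\mathbb R^N\to\mathbb R^n$ affine, and $\tau>0$. Then*
$$a(\Psi x)\,(uv^\top+vu^\top)-\tau\,vv^\top$$
*is realizable. So is every symmetric matrix whose entries are polynomials in $\Psi x$.*

*Proof.* Write $y=\Psi x$ and consider first a monomial $\mu(y)=y_{i_1}\cdots y_{i_k}$, $k\geq 0$. On $H=(\mathbb R^{2^m})^{\otimes k}$, let $U_j$ act as $\Omega(y)$ on the $j$-th factor. It is linear in $y$, symmetric, and orthogonal when $\|y\|=1$.

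Let $K$ be the block tridiagonal operator on $H^{k+1}$, with blocks indexed by $0,\dots,k$, given by $K_{jj}=2I$ and $K_{j,j-1}=K_{j-1,j}=-U_j$. On $\mathcal C$,
$$K=Q\,(J\otimes I)\,Q^\top,\qquad Q=\operatorname{diag}(I,\ U_1,\ U_2U_1,\ \dots,\ U_k\cdots U_1),$$
where $J$ is tridiagonal with $2$ on the diagonal and $-1$ next to it. We have $J\succ0$, $(J^{-1})_{00}=(J^{-1})_{kk}=\frac{k+1}{k+2}$ and $(J^{-1})_{k0}=\frac1{k+2}$.

Let $\xi$ be $\upsilon^{\otimes k}$ placed in block $0$, and let $\xi'$ be $\Omega_{i_1}\upsilon\otimes\dots\otimes\Omega_{i_k}\upsilon$ placed in block $k$. Then
$$\xi^\top K^{-1}\xi=\xi'^\top K^{-1}\xi'=\tfrac{k+1}{k+2},\qquad \xi'^\top K^{-1}\xi=\tfrac{\mu(y)}{k+2}.$$
With $B=\sqrt{k+2}\,(\xi u^\top\mp\xi'v^\top)$, this gives
$$-B^\top K^{-1}B=\pm\mu(y)(uv^\top+vu^\top)-(k+1)(uu^\top+vv^\top).$$
Summing over the monomials of $a$, we realize $a(y)(uv^\top+vu^\top)-k_a(uu^\top+vv^\top)$, where $k_a$ depends only on $a$ and is positive if $a\ne0$. Replace $(u,v)$ by $(u/s,sv)$ with $k_as^2=\tau$, and add the constant matrix $k_auu^\top/s^2$. The case $a=0$ is immediate.

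The last assertion follows by taking $v$ constant and adding $\tau vv^\top$. ∎

Write $A_-\succeq0$ for the negative part of a symmetric matrix $A$. Then $\|A\|_*=\operatorname{tr}A+2\operatorname{tr}A_-$, and $A\mapsto\operatorname{tr}A_-$ is nonincreasing.

**Lemma 2** (From matrix inequalities to priors). *Let $\mathcal M=D-B^\top K^{-1}B$ be realizable and let $t>0$. There are an analysis nuclear prior $R_t$, a constant $\beta_t>0$ and a function $p_t$ such that, on $\mathcal C$,*
$$R_t(x)=\beta_t+p_t(x)+p_t(-x),\qquad \frac{\operatorname{tr}\mathcal M_-}{1+t^{-2}\|K^{-1}B\|^2}\le p_t\le\operatorname{tr}\mathcal M_- .$$

*Proof.* Put
$$A=\begin{pmatrix}D&tB^\top\\ tB&t^2K\end{pmatrix},\qquad Z=\begin{pmatrix}I\\-t^{-1}K^{-1}B\end{pmatrix},\qquad p_t=\operatorname{tr}A_- .$$
The upper bound follows from $A\succeq\mathcal M\oplus0$. The lower bound follows from $\mathcal M=Z^\top AZ\succeq-Z^\top A_-Z$.

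Write $A(x)=A_0+A_1(x)$ with $A_1$ linear. Appending a large positive constant diagonal entry does not change $p_t$, so we may assume $\beta_t:=\operatorname{tr}A_0>0$. Define the linear map
$$L^*x=2^{-m}\big(A_0\otimes\Omega(\Psi x)+A_1(x)\otimes I\big).$$
For $x\in\mathcal C$, diagonalizing $\Omega(\Psi x)$ splits $2^mL^*x$ into $2^{m-1}$ copies of $A(x)$ and as many of $-A(-x)$. Therefore
$$\|L^*x\|_*=\tfrac12\big(\|A(x)\|_*+\|A(-x)\|_*\big)=\beta_t+p_t(x)+p_t(-x).\qquad∎$$

**Proof of the main result.** Take $\Psi=\Phi$. Let $(v_j)$ be an orthonormal basis of $\ker\Phi$, and put $h_j=\langle x,v_j\rangle$ and $b_{kj}=\langle b_k,v_j\rangle$. Choose $\tau>0$ with $\tau\sup\|F\|^2\le\frac12$. By Lemma 1, the direct sum $\mathcal M$ of the matrices
$$\begin{pmatrix}2c_k(y)&a_k(y)h_j-b_{kj}(y)\\ a_k(y)h_j-b_{kj}(y)&1-\tau h_j^2\end{pmatrix},\qquad y=\Phi x,$$
is realizable. (If $\ker\Phi=\{0\}$, take $\mathcal M=0$.)

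Let $x\in\mathcal C$. If $x=\Delta(y)$, every block is positive semidefinite by the first condition of Definition 2. Conversely, suppose $\mathcal M(x)\succeq0$, and choose $k$ with $c_k(y)=0\ne a_k(y)$. Then $a_kh_j=b_{kj}=a_k\langle F(y),v_j\rangle$ for all $j$, so $x=\Delta(y)$.

Since $\Delta$ is odd and homogeneous, the prior $R=R_1/\beta_1$ of Lemma 2 satisfies (3) whenever $\Phi x\neq0$. If $h\in\ker\Phi$ and $R(h)=0$, then $R(\Delta(y)+h)\le1$ for $y\in\mathbb S$, which forces $h=0$. This proves (3).

The objective of (1) is thus at least $\frac12\|y-\mu\|^2+\lambda\|\mu\|$, where $\mu=\Phi x$, with equality exactly at $x=\Delta(\mu)$. This lower bound has the unique minimizer $\mu^\star=(1-\lambda/\|y\|)_+y$, which gives (4). ∎

### B. Proof of Theorem 2

Write $V=X_{\mathbb C}$ and $\gamma=\gamma(V)$. The algebraic cone $V$ is stable under conjugation and meets $\ker\Phi$ only at $0$. Hence $\Phi|_V$ is a finite map, and $W=\Phi V$ is an algebraic cone. By (SEC), $\Phi:V\to W$ is bijective, so real points have real preimages. Put $d(y)=\operatorname{dist}(y,W)$.

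We use the following standard facts [20], [21].

* **(F1)** A semialgebraic family of nonempty sets has a semialgebraic selection. Every semialgebraic function satisfies a nontrivial polynomial equation.
* **(F2)** Suppose an algebraic subset of $\mathbb C^k\times\mathbb C^N$ has finite nonempty generic fibers over $\mathbb C^k$. Over a dense Zariski open set the fibers have the same cardinality, and symmetric polynomials in their points are regular functions of the base point. If the set is irreducible and finite over $\mathbb C^k$, these functions are polynomials, and the identities hold on all fibers counted with multiplicity.

**Preparatory lemmata.** We first approximate the choice of a nearest point by a rational operation.

**Lemma 3** (Rational weights). *Let $n\ge2$ and $\theta>0$. There are functions $\chi_1,\dots,\chi_n:(\mathbb C^M\setminus\{0\})^n\to\mathbb C$ with*
$$\sum_i\chi_i(z)=1,\qquad\sum_i|\chi_i(z)|\,\|z_i\|\le(1+\theta)\min_i\|z_i\| .$$
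*They are finite sums $\chi_i=\sum_k\psi_kP_{k,i}$. Each $(P_{k,i})_i$ is a polynomial map commuting with permutations of the indices. Each $\psi_k$ is a rational expression, with nonvanishing denominator, in symmetric polynomials of $z_1,\dots,z_n$ and their conjugates.*

*Proof.* Let $E=\bigoplus_iE_i$ with $E_i=\bigotimes_{j\ne i}\mathbb C^M$. A permutation $g\in\mathfrak S_n$ acts unitarily on $E$ by relabeling, and sends $E_i$ to $E_{g(i)}$. On the projective space $\mathbb P(E)$, put $\rho_i(\zeta)=\|\zeta_i\|/\max_j\|\zeta_j\|$. The equivariant substitution $\zeta_i=\bigotimes_{j\neq i}z_j$ gives $\rho_i=\min_j\|z_j\|/\|z_i\|$. It therefore suffices to construct weights on $\mathbb P(E)$ with $\sum_i|\chi_i|/\rho_i\le1+\theta$.

Let $\nu=\sum|s_j|^2$, summed over a basis of the invariant forms of degree $n!$. The invariant forms $\prod_g\ell\circ g$, with $\ell$ linear, show that $\nu>0$ on $E\setminus\{0\}$. They also show that the functions $|s|^2/\nu$, with $s$ invariant of degree $n!$, separate the orbits in $\mathbb P(E)$. By the Stone–Weierstrass theorem, the real algebra $\mathcal B$ they generate is dense in the real invariant continuous functions.

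Fix $\zeta^0\ne0$ and an index $i_0$ with $\rho_{i_0}(\zeta^0)=1$. Choose a product $u$ of linear forms, one of which depends only on $\zeta_{i_0}$, such that $u(\zeta^0)=1$ and $u$ vanishes at the other points of the projective orbit of $\zeta^0$. Define
$$P_i(\zeta)=\sum_{g:\,g(i)=i_0}u(g\zeta)^{n!},\qquad q=\sum_iP_i,\qquad\omega_i=\frac{P_i\,\bar q}{\nu^{\deg u}} .$$
The map $(P_i)$ is equivariant, $q$ is invariant, and $\omega_i$ is a function on $\mathbb P(E)$. The distinguished factor of $u$ gives $\omega_i=O(\rho_i^2)$. Hence
$$\Theta(\omega)=(1+\theta)\sum_i\omega_i-\sum_i|\omega_i|/\rho_i$$
is real, invariant and continuous, with the convention $0/0=0$.

At $\zeta^0$, a term of $P_i$ vanishes unless $g\zeta^0$ is proportional to $\zeta^0$. In that case the factor is an $n!$-th root of unity, the term equals $1$, and $\rho_i(\zeta^0)=1$. The identity permutation contributes such a term. Thus $\Theta(\omega)(\zeta^0)=\theta\sum_i\omega_i(\zeta^0)>0$.

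By compactness, there are finitely many such maps $\omega^k$ with $\max_k\Theta(\omega^k)>0$ everywhere. Approximate the positive parts $\Theta(\omega^k)_+$ by nonnegative $\phi_k\in\mathcal B$, closely enough that $\sum_k\phi_k\Theta(\omega^k)>0$. By the triangle inequality, $\omega=\sum_k\phi_k\omega^k$ satisfies $\Theta(\omega)>0$. In particular $\sum_j\omega_j>0$, and $\chi_i=\omega_i/\sum_j\omega_j$ has the required properties. ∎

**Lemma 4** (A rational near-inverse). *There is an odd map $F:\mathbb S\to\mathbb R^N$ with*
$$\|F(y)-x\|\le3\gamma\,\|y-\Phi x\|\qquad\forall y\in\mathbb S,\ x\in V.\tag{7}$$
*Moreover, there are real polynomials $a,b$ with $aF=b$ on $\mathbb S$ and $a\ne0$ on $\mathbb S\setminus W$.*

*Proof.* On $\mathbb S\cap W$, set $F=(\Phi|_V)^{-1}$. This map is real and odd, and satisfies (7). If $W=\mathbb C^M$, take $a=0$ and $b=0$. Assume from now on that $W\neq\mathbb C^M$, and let $\theta=1/5$.

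By (F1), there is a semialgebraic map $\sigma:\mathbb R^M\to V$ with $\|y-\Phi\sigma(y)\|=d(y)$. The real and imaginary parts of each coordinate $\sigma_j$ satisfy polynomial equations. Hence $Q_j(y,\sigma_j(y))=0$ for some nonzero complex polynomial $Q_j$. Apply (F2) to
$$\{(y,x)\in\mathbb C^M\times V:\ Q_j(y,x_j)=0\text{ for all }j\}.$$
Over a dense Zariski open set $\mathcal U$, which we take disjoint from $W$, the fibers consist of $n$ points $x^1,\dots,x^n\in V$. If $n=1$, list the point twice.

For real $y\in\mathcal U$, one of these points is $\sigma(y)$. The vectors $z_i=y-\Phi x^i$ therefore satisfy $\min_i\|z_i\|=d(y)>0$. Set
$$F_0(y)=\sum_i\chi_i(z)\,x^i .$$
The conjugate of a rational function of real variables is rational. So Lemma 3 and (F2) give $F_0=b_0/a_0$ on $\{a_0\ne0\}\subset\mathcal U\cap\mathbb R^M$, for a nonzero real polynomial $a_0$ and a complex polynomial map $b_0$. Since $\sum|\chi_i|\le1+\theta$ and $d(y)\le\|y-\Phi x\|$ for $x\in V$,
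$$\|F_0(y)-x\|\le\gamma\sum_i|\chi_i|\big(\|z_i\|+\|y-\Phi x\|\big)\le2(1+\theta)\gamma\|y-\Phi x\| .$$

We next remove the zeros of $a_0$ outside $W$. Let $G$ be the sum of the squared moduli of equations of $W$. It is a real polynomial on $\mathbb R^M$, positive outside $W$, and we scale it so that $G\le\theta d$ on $\mathbb S$. For real $v$ with $\|v\|\le1$, put
$$a_v(y)=a_0(y+G(y)v),\qquad b_v(y)=b_0(y+G(y)v).$$
The $a_v$ have no common real zero outside $W$. By Hilbert's basis theorem, the same holds for finitely many of them. Summing over these, put $F_1=\sum a_vb_v/\sum a_v^2$ on $\mathbb S\setminus W$. Each value $F_1(y)$ is a convex combination of values $F_0(y+G(y)v)$. Thus $F_1$ satisfies (7), because $2(1+\theta)^2\le3$.

Finally, set $F(y)=\frac12\operatorname{Re}\,(F_1(y)-F_1(-y))$ on $\mathbb S\setminus W$. The bound (7) persists, since $V$ is stable under negation and conjugation. Write $F$ there as a quotient with nonvanishing denominator, and multiply both terms by $G$ to obtain $a$ and $b$. ∎

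**Lemma 5** (Pinning along the model). *The map $F$ of Lemma 4 is pinned.*

*Proof.* The triple $(a,b,0)$ takes care of $\mathbb S\setminus W$. Let $V'\subset V$ be an irreducible algebraic set. We construct a triple that satisfies the first condition of Definition 2 on $\mathbb S$, and the second on $\mathbb S\cap\Phi(V'\setminus V'')$, for some proper algebraic subset $V''$ of $V'$. Induction on dimension then finishes the proof.

By Noether normalization, there is a linear map $\pi:\mathbb C^M\to\mathbb C^{\dim V'}$ such that $\pi\Phi$ is finite and surjective on $V'$, of degree $n$ say. For $y\in\mathbb C^M$, let $x^1,\dots,x^n$ be its fiber over $\pi y$, counted with multiplicity, and put $z_i=y-\Phi x^i$.

Pick a point $\bar x\in V'$ whose fiber has $n$ distinct points. At $y=\Phi\bar x$, exactly one $z_i$ vanishes, because $\Phi$ is injective on $V$. Fix a linear form $\ell$ of norm one that is nonzero on the others. By (F2),
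$$q=\sum_i\prod_{j\ne i}\ell(z_j),\qquad p=\sum_ix^i\prod_{j\ne i}\ell(z_j)$$
are polynomials in $y$, and $q(\Phi\bar x)\ne0$. By (7), on $\mathbb S$,
$$\|qF-p\|\le\sum_i\|F-x^i\|\prod_{j\ne i}\|z_j\|\le3\gamma n\prod_j\|z_j\| .$$

Consider the polynomial $\ell'\mapsto\prod_j\ell'(z_j)$ in a variable linear form $\ell'$. Its coefficients are polynomials in $y$, by (F2). Let $c(y)$ be the sum of their squared moduli, a real polynomial on $\mathbb R^M$. It vanishes on $\Phi V'$, where some $z_j$ is zero. A product of nonzero linear polynomials is nonzero, so compactness and homogeneity in each $z_j$ give $\prod_j\|z_j\|^2\le C_1c$.

For $C_2$ large, the triple $(|q|^2,\ \operatorname{Re}(\bar qp),\ C_2c)$ therefore has the required properties, with $V''=V'\cap\{q\circ\Phi=0\}$. ∎

**Proof of the main result.** Apply Theorem 1 to $F$. For $x_0\in X$ and $\mu\in\mathbb S$,
$$\Delta(\mu)-x_0=\Phi^+(\mu-\Phi x_0)+\Pi(F(\mu)-x_0).$$
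By (7),
$$\|\Delta(\mu)-x_0\|\le(3\gamma+\|\Phi^+\|)\,\|\mu-\Phi x_0\| .$$
This extends to all $\mu\neq0$ by homogeneity, and to $\mu=0$ because $\|x_0\|\le\gamma\|\Phi x_0\|$.

In particular $\Delta(\Phi x_0)=x_0$, and (3) gives the noiseless statement. By (4), $x^\star=\Delta(\mu^\star)$ with $\|\mu^\star-y\|\le\lambda$, which gives (5). ∎

### C. Proof of Corollary 1

On the complexification $\mathbb C^{2n}$ of $\mathbb R^{2n}$, apply the unitary map $(a,b)\mapsto(a+ib,a-ib)/\sqrt2$, and do the same on the measurement space. Then $\Phi$ becomes $\Phi\oplus\bar\Phi$, and $X_{\mathbb C}$ is sent into the algebraic set $X\times\bar X$. Hence $\gamma(X_{\mathbb C})=\gamma(X)$. The claims follow from (2) and Theorem 2. ∎

### D. Proof of Corollary 2

The algebraic cone $Z=(X-X)_{\mathbb C}$ contains $X_{\mathbb C}-X_{\mathbb C}$ and has dimension at most $2s$. The pairs $([z],\Phi)\in\mathbb P(Z)\times\mathbb C^{M\times N}$ with $\Phi z=0$ form a variety of dimension $\dim Z-1+M(N-1)<MN$. Its projection lies in a proper algebraic subset of $\mathbb C^{M\times N}$, whose real points have measure zero. For every other real $\Phi$, compactness of the unit sphere of $Z$ gives (SEC). ∎

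### E. Proof of Theorem 3

We first create a kink along $X$, and then cancel the remaining slope in the directions of $\ker\Phi$. The directional derivative $R'(x_0;h)$ of a prior is unchanged by positive scaling of $x_0$.

**The kink.** Let $P_1,\dots,P_r$ be homogeneous generators of the ideal of $X$. Apply Lemmas 1 and 2 with $\Psi=\mathrm{Id}$ and $\mathcal M=\bigoplus_j\operatorname{diag}(P_j,-P_j)$. Since the cylinder is now compact, we obtain a prior $R^{\rm k}$ and $c>0$ with
$$R^{\rm k}(x)\ge\|x\|\Big(1+c\sum_j|P_j(x/\|x\|)|\Big),\qquad R^{\rm k}(x)=\|x\|\ \text{ on }X .$$
By (IMM) and compactness, there is $\kappa>0$ such that, for all unit $x_0\in X$ and all $h\in\ker\Phi$,
$$(R^{\rm k})'(x_0;h)\ge\langle x_0,h\rangle+c\sum_j|\langle\nabla P_j(x_0),h\rangle|\ge\langle x_0,h\rangle+4\kappa\|h\| .$$

**The slope.** The set $X_1=\{x\in X:\|\Phi x\|=1\}$ is compact, and $\Phi$ is injective on it. By the Stone–Weierstrass theorem and symmetrization, there is an odd polynomial map $a:\mathbb R^M\to\ker\Phi$ with
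$$\big\|a(\Phi x)+\Pi x/\|x\|\big\|\le\kappa\quad\text{on }X_1 .$$
Choose $\tau>0$ with $\tau(2\|x\|+1)\le\kappa$ on $X_1$. Then choose $C_0$ so that the even function
$$g(x)=C_0+\langle a(\Phi x),x\rangle+\tau\|\Pi x\|^2$$
is positive on the cylinder $\{\|\Phi x\|=1\}$.

By Lemma 1, $-g/2$ is realizable with $\Psi=\Phi$. The priors $R_t$ of Lemma 2 satisfy $R_t-\beta_t\to g$ as $t\to\infty$, uniformly on compact subsets of the cylinder. For large $t$, all $x_0\in X_1$ and all unit $h\in\ker\Phi$, convexity gives
$$R_t'(x_0;h)\ge R_t(x_0)-R_t(x_0-h)\ge g(x_0)-g(x_0-h)-\kappa\ge-\frac{\langle x_0,h\rangle}{\|x_0\|}-3\kappa .$$

Hence $R=R^{\rm k}+R_t$ satisfies $R'(x_0;h)\ge\kappa\|h\|$ for all nonzero $x_0\in X$ and all $h\in\ker\Phi$. This also holds at $0$, since $R'(0;h)=R(h)\ge R'(x_0;h)$. As $R'(x_0;h)=\langle e_0,L^*h\rangle+\|L^*_{S_0}h\|_*$, applying the bound to $\pm h$ gives (6).

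**Consequences.** Restricted injectivity is immediate. Let $\Lambda>\kappa$ be a Lipschitz constant of $R$, and put $\rho=1-\kappa/\Lambda$. Since $\|L^*_{S_0}h\|_*\le\Lambda\|h\|$, inequality (6) shows that the functional $L^*_{S_0}h\mapsto-\langle e_0,L^*h\rangle$ on $L_{S_0}^*\ker\Phi$ has norm at most $\rho$ with respect to the nuclear norm. By the Hahn–Banach theorem, it is represented by some $\alpha_{S_0}\in S_0$ with $\|\alpha_{S_0}\|\le\rho$. Then $L(e_0+\alpha_{S_0})\perp\ker\Phi$.

Finally, let $x^\star$ minimize (1), and write $x^\star-x_0=u+h$ with $h\in\ker\Phi$ and $u\perp\ker\Phi$. Optimality gives $\|y-\Phi x^\star\|\le\lambda\Lambda\|\Phi^+\|$, so $\|u\|\le\|\Phi^+\|(\varepsilon+\lambda\Lambda\|\Phi^+\|)$. It also gives $R(x^\star)\le R(x_0+u)$, so
$$\kappa\|h\|\le R(x_0+h)-R(x_0)\le R(x^\star)+\Lambda\|u\|-R(x_0)\le2\Lambda\|u\| .\qquad∎$$

### F. Proof of Proposition 1

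The left side of the defining equation is strictly increasing in $x_3$. So $X$ is the graph of an odd homogeneous function $f$, which is smooth where $x_1\ne0$. Near $(0,1,0)$, the section $x_2=1$ is parametrized by $x(u)=(u^3,1,u^5\varphi(u))$, where $\varphi$ is the analytic solution of
$$u^{10}\varphi^5+(1+u^6)\varphi^3=1,\qquad\varphi(0)=1 .$$
Thus $f$ is $C^1$ away from the origin, hence Lipschitz by homogeneity, and $\gamma(X)<\infty$.

Suppose that (6) holds. Put $A(u)=L^*x(u)$ and $B=L^*(0,0,1)$. Apply Rellich's theorem on analytic symmetric families [19, Ch. II] to $AA^\top$ and $A^\top A$. It provides matrices $Y(u)$ and $Z(u)$, analytic near $0$, whose columns are orthonormal bases of $\ker A(u)^\top$ and $\ker A(u)$ for small real $u\ne0$. By (6), $\|Y(u)^\top BZ(u)\|_*\ge\kappa$, so $Y(0)^\top BZ(0)\ne0$.

The identities $Y^\top A=0$ and $AZ=0$ extend to complex $u$. Let $\omega=e^{2\pi i/3}$. For small $u\ne0$, the matrix $A(u)-A(\omega u)$ is a nonzero multiple of $B$. Hence $Y(u)^\top BZ(\omega u)=0$. Letting $u\to0$ gives a contradiction. ∎

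## V. Conclusion

When the analysis operator may depend on the measurements, the nuclear norm stably recovers every complex algebraic model, and every nonsingular real one, that any method can. It also recovers every semialgebraic model from a number of generic measurements equal to twice its dimension.

Two questions remain open. We do not know whether a stable analysis nuclear prior always exists for a singular real algebraic model with $\gamma(X)<\infty=\gamma(X_{\mathbb C})$; Proposition 1 only rules out obtaining it from (6). Also, our matrices have size at least exponential in $M$, so the results concern expressive power and do not give efficient algorithms. The least possible size is unknown.
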